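\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathcal N}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{A Short Convergence Proof for a Line-Search Quasi-Newton Method for Discounted Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorems of Zhou, Mo, and Yu for their line-search quasi-Newton (LSQN) method. For every initial value vector and inverse model, and with any number of optimal policies, the Bellman residual converges Q-linearly and the value iterates converge Q-superlinearly. The main step compares the greedy policies at the two endpoints of a short trial step, and bounds the new residual by the linear model of a single near-active policy. The line search then reduces to expanding a square, with no differentiation or integration across policy boundaries. All of the original convergence bounds are recovered. For $n$ states and a discount factor $\gamma$ near one, the guaranteed relative decrease per iteration improves from order $(1-\gamma)^4/n^4$ to order $(1-\gamma)^4/n$, and an example shows that this order is optimal.
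\end{abstract}

\section{Introduction}
Solving a discounted Markov decision process (MDP) amounts to finding the zero of its Bellman residual, a piecewise affine map with one piece for each policy \citep{Puterman1994}. Value iteration (VI) finds this zero by contraction. Policy iteration (PI) applies Newton's method to it \citep{PutermanBrumelle1979}, and inexact PI solves each Newton equation only approximately \citep{Gargiani2024}.

Newton-type methods are often globalized by a line search on the squared residual. For nonsmooth equations this takes care, since a Newton direction computed from one piece may be an ascent direction on a neighboring piece. Descent methods that handle the difficulty are known for locally Lipschitz equations \citep{HanPangRangaraj1992} and for complementarity problems \citep{DussaultFrappierGilbert2025}, while \citet{LeeYang2026} study Armijo steps along generalized gradients of the squared Bellman residual. Our subject is the line-search quasi-Newton (LSQN) method of \citet{ZhouMoYu2026}. It computes an inexact PI step from a learned inverse, corrects the step along the sign vector of the residual, and backtracks. Their Theorems~3.5 and~4.3 give global Q-linear convergence of the residual and local Q-superlinear convergence of the values.

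To our knowledge, theirs is the only proof of these theorems. Its central estimate follows the greedy policy along the whole trial segment, differentiates the merit function almost everywhere, accounts for persistent ties, and integrates. The inner loop is treated by an induction on five invariants, and the descent certificate and the local analysis are formulated for randomized policies. This raises two questions: \textit{Is it necessary to know what happens between the endpoints of a step? And what is the true order of the contraction factor?}

In this paper, we show that the endpoints suffice. One chain of inequalities, \eqref{eq:chain} below, proves both that the new greedy policy is near-active and that the new residual lies between two linear models. Choosing the worse model in each state leaves a single affine map, for which the Armijo test is a scalar quadratic inequality. The inner loop terminates because a product of $n$ projectors vanishes, and the local rate follows because the proposal eventually solves the Newton equations of all near-active policies approximately. Only deterministic policies occur, and the only fact about MDPs that we quote is that the Bellman operator is a contraction. Measuring the direction in the $\ell_\infty$ norm also gives a better contraction factor, whose order is optimal.

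Several ingredients come from earlier work. Each outer bound in \eqref{eq:chain} is the classical support inequality of dynamic programming \citep{PutermanBrumelle1979,Puterman1994}. Finite termination through orthogonalized secant updates goes back to \citet{GaySchnabel1977}, and the local rate rests on the inexact Newton principle of \citet{DemboEisenstatSteihaug1982}. From \citet{ZhouMoYu2026} we keep the overall Armijo strategy, the estimate for the sign vector, the near-activity of greedy actions after a short step, and the local plan of identifying optimal actions and bounding the certificate from both sides. The one-step identity \eqref{eq:projection} appears in their Section~5.1, where it is used to measure the inverse-model error. Each of these ingredients is proved here in the form we need.

Section~\ref{sec:method} describes the method. Sections~\ref{sec:global} and~\ref{sec:local} prove the global and local theorems. Section~\ref{sec:sharp}, on which the proofs do not depend, gives the matching example.

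\section{The Line-Search Quasi-Newton Method}\label{sec:method}
In this section, we fix notation and restate the method of \citet{ZhouMoYu2026}. Arithmetic is exact. Inequalities between vectors and the sign function act componentwise, with $\sgn(0)=0$, and $\mathbf 1$ is the all-ones vector.

\subsection{Bellman Residual and Merit Function}
The MDP has states $1,\ldots,n$, a finite nonempty action set $\A$, real rewards $r_i^a$, probability row vectors $P_i^a$, and a discount factor $\gamma\in(0,1)$. The Bellman operator, the residual, and the merit function are
\[
 (Tv)_i=\max_{a\in\A}\,(r_i^a+\gamma P_i^av),\qquad
 F(v)=v-Tv,\qquad \Phi(v)=\tfrac12\norm{F(v)}_2^2 .
\]
We have $\norm{Tv-Tv'}_\infty\le\gamma\norm{v-v'}_\infty$ for all $v,v'$, and the optimal value vector $v^*$ is the unique fixed point of $T$ \citep[Section~6.2]{Puterman1994}.

A policy $\mu$ assigns an action to each state. It determines a reward vector $r_\mu$ and a stochastic matrix $P_\mu$, and we set
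\[
 J_\mu=I-\gamma P_\mu,\qquad F_\mu(v)=J_\mu v-r_\mu .
\]
Then $F(v)\le F_\mu(v)$, and $\mu$ is \emph{greedy} at $v$ if equality holds. Put $s_0=(1-\gamma)/\sqrt n$ and $L=1+\gamma\sqrt n$.

\begin{lemma}\label{lem:norms}
Let $x\in\R^n$, and let $y$ be either $F(v^*+x)$ or $J_\mu x$ for some policy $\mu$. Then
\[
 (1-\gamma)\norm x_\infty\le\norm y_\infty\le(1+\gamma)\norm x_\infty,
 \qquad
 s_0\norm x_2\le\norm y_2\le L\norm x_2 .
\]
In particular, every $J_\mu$ is invertible.
\end{lemma}
\begin{proof}
In both cases $\norm{y-x}_\infty\le\gamma\norm x_\infty$. Apply the triangle inequality together with $\norm\cdot_\infty\le\norm\cdot_2\le\sqrt n\,\norm\cdot_\infty$.
\end{proof}

\subsection{Near-Active Policies and Descent Certificates}
The parameters of the method satisfy
\[
 \bar\eta,\beta\in(0,1),\qquad c,\nu>0,\qquad
 0<\theta\le1-\bar\eta,\qquad 0<\tau<1-\theta,\qquad 0<\sigma<\tfrac12 .
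\]
Let $\varepsilon(v)=\tau\norm{F(v)}_2/\sqrt n$. An action $a$ is \emph{near-active} in state $i$ if $(Tv)_i-r_i^a-\gamma P_i^av\le\varepsilon(v)$. The policies that use only near-active actions form the set
\begin{equation}\label{eq:near}
 \N(v)=\{\mu:\ 0\le F_\mu(v)-F(v)\le\varepsilon(v)\mathbf 1\},
\end{equation}
which contains every greedy policy. The upper and lower pairings are
\[
 D(v;d)=\max_{\mu\in\N(v)}F(v)^\top J_\mu d,\qquad
 M(v;d)=\min_{\mu\in\N(v)}F(v)^\top J_\mu d .
\]
Actions are chosen independently in each state, so these equal the sums of statewise maxima and minima in \citet[equations~(8) and~(9)]{ZhouMoYu2026}.

\subsection{Search Direction and Line Search}
The method starts from any $v_0\in\R^n$ and any inverse model $H_0\in\R^{n\times n}$. At iteration $k$, write $f_k=F(v_k)$ and $\rho_k=\norm{f_k}_2$. The method stops if $\rho_k=0$, that is, if $v_k=v^*$. Otherwise it selects any greedy policy $\pi_k$ at $v_k$ and sets $J_k=J_{\pi_k}$. The inner procedure of Section~\ref{sec:inner} turns $H_k$ into a matrix $\widehat H_k$ whose proposal $p_k=-\widehat H_kf_k$ passes the forcing test
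\begin{equation}\label{eq:forcing}
 \norm{f_k+J_kp_k}_2\le\eta_k\rho_k,\qquad
 \eta_k=\min\{\bar\eta,\,c\rho_k^\nu\}.
\end{equation}
The search direction is
\begin{equation}\label{eq:direction}
 d_k=p_k-t_kb_k,\qquad b_k=\sgn(f_k),\qquad
 t_k=\frac{\max\{0,\,D(v_k;p_k)+\theta\rho_k^2\}}{M(v_k;b_k)},
\end{equation}
and the step size $\alpha_k$ is the first $\alpha$ among $1,\beta,\beta^2,\ldots$ with
\begin{equation}\label{eq:armijo}
 \Phi(v_k+\alpha d_k)\le\Phi(v_k)+\sigma\alpha D(v_k;d_k).
\end{equation}
The iteration ends with
\begin{equation}\label{eq:broyden}
 v_{k+1}=v_k+\alpha_kd_k,\qquad y_k=f_{k+1}-f_k,\qquad
 H_{k+1}=\widehat H_k+\frac{(\alpha_kd_k-\widehat H_ky_k)y_k^\top}{y_k^\top y_k}.
\end{equation}

\subsection{The Inner Learning Procedure}\label{sec:inner}
Set $H^{(0)}=H_k$. For $j=0,1,\ldots$, the procedure returns $\widehat H_k=H^{(j)}$ if $p^{(j)}=-H^{(j)}f_k$ passes \eqref{eq:forcing}. If not, it projects $p^{(j)}$ onto $\{u_0,\ldots,u_{j-1}\}^\perp$ and normalizes the result to obtain $u_j$. When this projection vanishes, a coordinate vector with the longest projection takes the place of $p^{(j)}$. The procedure then makes the \emph{query} $g_j=J_ku_j$ and computes
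\begin{gather}
 z_j=\frac{g_j-\sum_{i<j}(z_i^\top g_j)z_i}{\omega_j},\qquad
 w_j=\frac{u_j-\sum_{i<j}(z_i^\top g_j)w_i}{\omega_j},\label{eq:gs}\\
 H^{(j+1)}=H^{(j)}+(w_j-H^{(j)}z_j)z_j^\top,\label{eq:update}
\end{gather}
where $\omega_j$ is the Euclidean norm of the first numerator in \eqref{eq:gs}.

\section{Global Linear Convergence}\label{sec:global}
In this section, we first check that the proposal and the direction exist. We then compare the two endpoints of a step and deduce the global theorem.

\begin{lemma}\label{lem:inner}
For every $H_k\in\R^{n\times n}$, the inner procedure is well defined and passes \eqref{eq:forcing} after at most $n$ queries. It therefore uses at most $2n+1$ products with $J_k$, tests included.
\end{lemma}
\begin{proof}
While $j<n$, some coordinate vector has a nonzero projection, so $u_j$ exists. The vectors $u_0,\ldots,u_j$ are orthonormal, so their images $g_0,\ldots,g_j$ are independent. The first formula in \eqref{eq:gs} is the Gram--Schmidt process for these images; hence $\omega_j>0$ and $z_0,\ldots,z_j$ are orthonormal. Multiplying the second formula by $J_k$ gives $J_kw_j=z_j$ inductively. Thus \eqref{eq:update} reads
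\begin{equation}\label{eq:projection}
 H^{(j+1)}-J_k^{-1}=(H^{(j)}-J_k^{-1})(I-z_jz_j^\top).
\end{equation}
If $n$ queries are made, then $\prod_{j<n}(I-z_jz_j^\top)=I-\sum_{j<n}z_jz_j^\top=0$. So $H^{(n)}=J_k^{-1}$, which passes the test.
\end{proof}

\begin{lemma}\label{lem:direction}
If $\rho_k>0$ and $p_k$ satisfies \eqref{eq:forcing}, then $d_k$ is well defined, and
\[
 D(v_k;d_k)\le-\theta\rho_k^2,\qquad \norm{d_k}_\infty\le\hat\kappa\rho_k,
 \qquad\text{where}\quad
 \hat\kappa=\frac{2(1+\bar\eta)}{(1-\gamma)^2}+\frac{\theta}{1-\gamma}.
\]
\end{lemma}
\begin{proof}
Omit the index $k$. Every policy satisfies $f^\top J_\mu b=\norm f_1-\gamma f^\top P_\mu b\ge(1-\gamma)\norm f_1$. Hence $M(v;b)\ge(1-\gamma)\norm f_1>0$, and $D(v;d)\le D(v;p)-tM(v;b)\le-\theta\rho^2$.

By Lemma~\ref{lem:norms} and $\rho\le\norm f_1$, the numerator of $t$ is at most $\norm f_1\bigl((1+\gamma)\norm p_\infty+\theta\rho\bigr)$. Therefore
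\[
 \norm d_\infty\le\norm p_\infty+t\le\frac{2\norm p_\infty+\theta\rho}{1-\gamma}\le\hat\kappa\rho,
\]
where the last step uses $(1-\gamma)\norm p_\infty\le\norm{Jp}_2\le(1+\bar\eta)\rho$.
\end{proof}

The next lemma is the only place in the global proof where a change of greedy policy has to be considered.

\begin{lemma}\label{lem:endpoints}
If $2\gamma\norm x_\infty\le\varepsilon(v)$, then some $\mu\in\N(v)$ satisfies
\[
 \norm{F(v+x)}_2\le\norm{F(v)+J_\mu x}_2 .
\]
\end{lemma}
\begin{proof}
Let $\pi$ be greedy at $v$ and $\pi'$ greedy at $v+x$. Then
\begin{equation}\label{eq:chain}
 F(v)+J_{\pi'}x\ \le\ F_{\pi'}(v)+J_{\pi'}x\ =\ F(v+x)\ \le\ F_\pi(v+x)\ =\ F(v)+J_\pi x .
\end{equation}
The second and last terms give $F_{\pi'}(v)-F(v)\le\gamma(P_{\pi'}-P_\pi)x\le\varepsilon(v)\mathbf 1$, so both $\pi$ and $\pi'$ use only near-active actions. Each component of $F(v+x)$ lies between those of $F(v)+J_{\pi'}x$ and $F(v)+J_\pi x$. In each state $i$, take $\mu(i)$ to be whichever of $\pi'(i)$ and $\pi(i)$ gives the component of larger absolute value.
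\end{proof}

We now state the global theorem. Define
\[
 \hat a=\min\left\{\frac{\tau}{2\gamma\hat\kappa\sqrt n},\
 \frac{2(1-\sigma)\theta}{(1+\gamma)^2\hat\kappa^2n}\right\},
 \qquad
 \hat\chi=\sqrt{1-2\sigma\theta\beta\hat a}.
\]
Both numbers lie in $(0,1)$, because $\hat\kappa>2$.

\begin{theorem}\label{thm:global}
For every $v_0\in\R^n$ and $H_0\in\R^{n\times n}$, the LSQN method is well defined. At each non-terminal iteration, the line search makes at most $1+\lceil\log\hat a/\log\beta\rceil$ trials and returns $\alpha_k\in[\beta\hat a,1]$. Moreover,
\begin{equation}\label{eq:global}
 \norm{F(v_{k+1})}_2\le\hat\chi\norm{F(v_k)}_2,\qquad
 \norm{v_k-v^*}_\infty\le\frac{\hat\chi^{\,k}\norm{F(v_0)}_2}{1-\gamma}.
\end{equation}
\end{theorem}
\begin{proof}
Given $v_k\ne v^*$ and $H_k$, Lemmas~\ref{lem:inner} and~\ref{lem:direction} provide $d_k$. Let $0<\alpha\le\hat a$. The first term in $\hat a$ gives $2\gamma\norm{\alpha d_k}_\infty\le\varepsilon(v_k)$, so Lemma~\ref{lem:endpoints} yields $\mu\in\N(v_k)$ with
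\[
 \Phi(v_k+\alpha d_k)\le\tfrac12\norm{f_k+\alpha J_\mu d_k}_2^2
 \le\Phi(v_k)+\alpha D(v_k;d_k)+\tfrac12\alpha^2n(1+\gamma)^2\hat\kappa^2\rho_k^2 .
\]
Here we used $\norm{J_\mu d_k}_\infty\le(1+\gamma)\hat\kappa\rho_k$. By the second term in $\hat a$, the last summand is at most $(1-\sigma)\alpha\theta\rho_k^2\le-(1-\sigma)\alpha D(v_k;d_k)$. Thus every $\alpha\in(0,\hat a]$ passes \eqref{eq:armijo}, which gives the bounds on the number of trials and on $\alpha_k$.

Now \eqref{eq:armijo} implies $\rho_{k+1}^2\le(1-2\sigma\theta\alpha_k)\rho_k^2\le\hat\chi^2\rho_k^2$. In particular $y_k\ne0$, so \eqref{eq:broyden} defines $H_{k+1}$. The bound on $v_k-v^*$ follows from Lemma~\ref{lem:norms}.
\end{proof}

\begin{remark}[Recovery of the original constants]\label{rem:constants}
Theorem~3.5 of \citet{ZhouMoYu2026} is the same statement with $\hat a$ replaced throughout by
\[
 a_*=\min\left\{\frac{\tau}{2\gamma\kappa\sqrt n},\ \frac{2(1-\sigma)\theta}{L^2\kappa^2}\right\},
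 \qquad
 \kappa=\frac{1+\bar\eta}{s_0}+\frac{\sqrt n}{1-\gamma}\left(\frac{L(1+\bar\eta)}{s_0}+\theta\right).
\]
Since $L/s_0\ge(1+\gamma)/(1-\gamma)$,
\[
 \frac{\kappa}{\sqrt n}\ge\frac{1+\bar\eta}{1-\gamma}+\frac{(1+\gamma)(1+\bar\eta)}{(1-\gamma)^2}+\frac\theta{1-\gamma}=\hat\kappa .
\]
Together with $L\ge1+\gamma$, this gives $a_*\le\hat a$. Hence Theorem~\ref{thm:global} implies every assertion of their theorem. To compare orders, note that $L\kappa\ge\gamma^2n^2/(1-\gamma)^2$ and $\hat\kappa\le4/(1-\gamma)^2$, so
\[
 a_*\le\frac{2(1-\gamma)^4}{\gamma^4n^4},\qquad
 \hat a\ge\frac{\min\{\tau,\theta\}\,(1-\gamma)^4}{64\,n}.
\]
\end{remark}

\section{Local Superlinear Convergence}\label{sec:local}
With global convergence established, it remains to show that the sign correction and the backtracking eventually switch off. The following is Theorem~4.3 of \citet{ZhouMoYu2026}, with the same constant. The optimal policy need not be unique.

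\begin{theorem}\label{thm:local}
Suppose that the LSQN method does not terminate. Then, for all sufficiently large $k$, every policy in $\N(v_k)$ is greedy at $v^*$, $d_k=p_k$, $\alpha_k=1$, and
\begin{equation}\label{eq:local}
 \norm{v_{k+1}-v^*}_2\le\frac{cL^{1+\nu}}{s_0}\norm{v_k-v^*}_2^{1+\nu}.
\end{equation}
\end{theorem}
\begin{proof}
Put $e_k=v_k-v^*$ and $\delta_k=L\eta_k/s_0$. By Theorem~\ref{thm:global}, all of $e_k$, $\rho_k$, $\eta_k$, and $\delta_k$ tend to zero. By \eqref{eq:near},
\begin{equation}\label{eq:close}
 \norm{F_\mu(v_k)-f_k}_2\le\tau\rho_k\qquad\text{for }\mu\in\N(v_k).
\end{equation}
Passing to the limit, a policy that belongs to $\N(v_k)$ infinitely often has $F_\mu(v^*)=0$. There are finitely many policies, so for large $k$ every $\mu\in\N(v_k)$ is greedy at $v^*$ and satisfies $F_\mu(v_k)=J_\mu e_k$. Consider only such $k$.

Taking $\mu=\pi_k$ gives $J_k(e_k+p_k)=f_k+J_kp_k$. By \eqref{eq:forcing} and Lemma~\ref{lem:norms},
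\begin{equation}\label{eq:newton}
 \norm{e_k+p_k}_2\le\eta_k\rho_k/s_0 .
\end{equation}
By the same lemma, $F(v_k+p_k)$ and each $J_\mu(e_k+p_k)$ have Euclidean norm at most $\delta_k\rho_k$. With \eqref{eq:close}, this shows that $p_k$ passes a forcing test for every $\mu\in\N(v_k)$:
\[
 \norm{f_k+J_\mu p_k}_2=\norm{f_k-F_\mu(v_k)+J_\mu(e_k+p_k)}_2\le(\tau+\delta_k)\rho_k .
\]
Write $f_k^\top J_\mu p_k=-\rho_k^2+f_k^\top(f_k+J_\mu p_k)$ and apply the Cauchy--Schwarz inequality. Using $\mu=\pi_k$ and \eqref{eq:forcing} for the lower bound, we obtain
\[
 -(1+\eta_k)\rho_k^2\le D(v_k;p_k)\le-(1-\tau-\delta_k)\rho_k^2 .
\]
Since $\theta<1-\tau$, the upper bound gives $d_k=p_k$ for large $k$. Since $\sigma<\frac12$, the lower bound gives, for large $k$,
\[
 \Phi(v_k+p_k)\le\tfrac12\delta_k^2\rho_k^2
 \le\bigl(\tfrac12-\sigma(1+\eta_k)\bigr)\rho_k^2
 \le\Phi(v_k)+\sigma D(v_k;p_k).
\]
Thus $\alpha_k=1$ and $e_{k+1}=e_k+p_k$. Substituting $\eta_k\le c\rho_k^\nu$ and $\rho_k\le L\norm{e_k}_2$ into \eqref{eq:newton} proves \eqref{eq:local}.
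\end{proof}

The inverse model enters both convergence arguments only through \eqref{eq:forcing}. The conclusions therefore hold for any inner solver that passes this test, including the variant in Section~5.2 of \citet{ZhouMoYu2026}.

\section{Sharpness of the Contraction Factor}\label{sec:sharp}
We have $1-\hat\chi\ge\sigma\theta\beta\hat a$. For fixed algorithm parameters, Remark~\ref{rem:constants} therefore guarantees a relative decrease of at least a constant times $(1-\gamma)^4/n$ in each iteration. In this section, we show that no larger order can be guaranteed. The example concerns a single iteration and gives no lower bound on the total number of iterations.

\begin{proposition}
Let $n\ge3$ and $\gamma\in[11/12,1)$. There are an MDP with $n$ states and two actions, initial data $v_0,H_0$, and a greedy choice of $\pi_0$ such that, for all admissible parameters,
\[
 \frac{\norm{F(v_1)}_2}{\norm{F(v_0)}_2}\ge1-\frac{215\,(1-\gamma)^4}{n-2}.
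\]
\end{proposition}
\begin{proof}
Let the reward vector be $r=(1,2,0,\ldots,0)^\top$ under both actions. Every transition leads to state~$2$, except that one action in state~$1$ stays there. Let $\pi_0$ use this action, and let $\mu$ use the other. At $v_0=0$ all policies are greedy, $f_0=-r$, and $\rho_0^2=5$. Put $h=1/(1-\gamma)\ge12$ and $H_0=J_{\pi_0}^{-1}$. The inner procedure stops at once, and
\[
 p_0=h\,(1,2,2\gamma,\ldots,2\gamma)^\top,\qquad b_0=-(1,1,0,\ldots,0)^\top .
\]
Direct computation gives $f_0^\top J_{\pi_0}p_0=-5$, $f_0^\top J_\mu p_0=h-6$, and $f_0^\top J_{\pi_0}b_0=f_0^\top J_\mu b_0=3/h$. Hence
\[
 t_0=\frac{h(h-6+5\theta)}3\ge\frac{h^2}6,\qquad
 f_0^\top J_\mu d_0=-5\theta,\qquad
 (J_\mu d_0)_i=-\gamma t_0\quad(i\ge3).
\]
Since $(d_0)_2>(d_0)_1$, the policy $\mu$ is greedy at $\alpha d_0$ for every $\alpha\ge0$. Consequently,
\[
 \norm{F(\alpha d_0)}_2^2=\norm{f_0+\alpha J_\mu d_0}_2^2
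 \ge5-10\theta\alpha+(n-2)\gamma^2t_0^2\alpha^2
 \ge5-\frac{25\theta^2}{(n-2)\gamma^2t_0^2}.
\]
Take $\alpha=\alpha_0$ and divide by $5$. The claim follows from $t_0\ge h^2/6$, $180\,\theta^2/\gamma^2<215$, and $\rho_1/\rho_0\ge(\rho_1/\rho_0)^2$.
\end{proof}

\section{Conclusion}
After a short step, the Bellman residual is bounded by the linear model of one near-active policy, built from the greedy policies at the two endpoints. This reduces the Armijo analysis of LSQN to the expansion of a square, and the local rate then follows from the forcing test and the finiteness of the policy set. The argument proves both convergence theorems of \citet{ZhouMoYu2026} under their original assumptions and determines the order of the worst-case decrease per iteration.

\end{document}
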